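# Frame Splicing for Block-wise Identifiability of Latent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An action persists over several frames of a video while the appearance of the frames changes. Huang et al. model this with a two-level latent process and show that the action variable is identifiable up to an invertible map. Their proof combines a spectral decomposition of integral operators with four Jacobian computations. We prove the theorem in one paragraph. If two pairs of frames show the same action, then the first frame of one pair and the second frame of the other form a third possible pair, and this forces any competing model to give all three the same action. The proof uses no derivatives, operators, densities or independence. It uses only two consequences of the invertibility assumed in the original argument. One of them is a support condition left implicit there, and we show that it cannot simply be deleted.

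## 1. Introduction

Identifiability asks whether two latent variable models that explain the same data must agree on their latent variables. In the Hierarchical Action Learning model of Huang et al. [1], a slow action variable drives fast visual variables. Their main theorem says that the distribution of the frames determines the action up to an invertible change of coordinates.

The proof in [1] has two stages. The first identifies the visual and action variables jointly from five frames, using uniqueness of spectral decompositions. The second differentiates the map between the true and estimated latent variables and solves four linear systems.

Neither stage is needed. Invertibility lets each model read its action from a single frame, and frames that share an action can be recombined. The set of possible pairs of frames therefore already determines which pairs share an action.

Theorem 1 turns this observation into a proof. Joint identifiability of the visual and action variables then follows as a corollary.

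## 2. Related Works

### 2.1. Causal Representation Learning

The spectral stage of [1] follows Hu and Schennach [2], whose method is also applied to hierarchical time series in [3]. The Jacobian stage belongs to the literature on a variable shared by two views. Von Kügelgen et al. [4] define block identifiability and prove it for smooth models of data augmentation. Lyu et al. [5] treat differentiable models with independent private variables. The argument of Kong et al. [6] is the closest to that of [1]. Karakasis and Sidiropoulos [7] allow measurable generators with conditionally independent private variables, and our assumption B1 is their partial invertibility condition. Benhamza et al. [8] treat partially shared variables under rank, properness and independence conditions.

### 2.2. Common Information

For finite alphabets, Gács and Körner [9] describe the variables computable from each of two views. They are the functions of the connected component in the bipartite graph of possible pairs. Our proof applies this idea in a case where every component is a complete bipartite graph.

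Karakasis and Saad [10] connect the identifiability conditions of nonlinear multiview models with the common information of Gács–Körner and of Wyner. The measure-theoretic counterpart is measurable separability [11], and Peters [12] studies the role of connected supports. We claim none of these ideas. Our contribution is to show that the simplest of them suffices for the theorem of [1].

## 3. Preliminaries

### 3.1. Data Generation Process

Frames $x_t$, visual variables $v_t\in\mathbb R^{n_v}$ and action variables $c_t\in\mathbb R^{n_c}$ satisfy

$$x_t=g(v_t),\qquad v_t=f_t(c_t,v_{t-1},\epsilon_t).\tag{1}$$

Here $g$ is a bijection onto the frame space $\mathcal X\subseteq\mathbb R^d$, and the $\epsilon_t$ are independent noises. Time is divided into blocks. The first action of a block is generated from the previous action and fresh noise. The later states of the block are deterministic pseudo-states, which [1] identifies with that same action.

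An estimated model, marked with hats, has the same graph and frame space and satisfies the same assumptions.

### 3.2. Problem Statement

Theorem 1 of [1] assumes that each action drives at least two visual variables, together with the following conditions.

- **A1.** The joint, marginal and conditional densities are bounded and continuous.
- **A2.** The conditional distribution operators $L_{x_{t+1}\mid v_t,c_t}$ and $L_{x_{t-1}\mid x_{t+1}}$ are injective.
- **A3.** Distinct values of $(v_t,c_t)$ give distinct conditional laws of $x_t$.
- **A4.** The generating maps are invertible, with Jacobians that are non-singular almost everywhere.

It concludes that if the estimated model matches the distribution of the frames, then $c_t=h(\hat c_t)$ for an invertible $h:\mathbb R^{n_c}\to\mathbb R^{n_c}$. We prove this from invertibility alone, in the sense made precise in Section 5.1.

## 4. Approach

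### 4.1. Two-Frame Generation Process

Fix two frames driven by the same action $c=c_t$. As in [1] we take $x_{t-1}$ and $x_{t+1}$, although the argument does not depend on their positions. Put

$$s_1=(v_{t-2},\epsilon_{t-1}),\quad s_2=(v_t,\epsilon_{t+1}),\quad F_1=g\circ f_{t-1},\quad F_2=g\circ f_{t+1}.$$

Then (1) gives

$$(x_{t-1},x_{t+1})=F(c,s_1,s_2):=\big(F_1(c,s_1),\,F_2(c,s_2)\big).\tag{2}$$

The domain of $F$ is $\mathbb R^{n_c}\times S_1\times S_2$. In [1] the sets $S_m$ are Euclidean spaces, but Theorem 1 needs only that they are nonempty. The three inputs may be statistically dependent.

The *splice* of two pairs of frames $(y,z)$ and $(y',z')$ is the pair $(y,z')$.

### 4.2. Comparison with Existing Proofs

1. The Jacobian proofs [1, 5, 6] show that $\hat c$ ignores a private input by changing that input infinitesimally. A splice changes it in one step, so smoothness, rank conditions and linear systems disappear. Invertibility of $h$ follows by symmetry.

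2. The shortest earlier argument we know assumes that the views are conditionally independent given $c$, as in [7, 10]. A variable computable from each view is then conditionally independent of itself, so it is almost surely a function of $c$. This hypothesis fails in (1) because of the path $v_{t-1}\to v_t\to v_{t+1}$ (Example 1). Conditioning on $v_t$ as well shows only that $\hat c$ is a function of $(c,v_t)$. Splicing needs no conditioning and leaves no exceptional null set.

## 5. Theoretical Analysis

**Definition 1 (Block-wise Identifiability [1, 4]).** The action is block-wise identifiable if there is a bijection $h:\mathbb R^{n_c}\to\mathbb R^{n_c}$ such that $c=h(\hat c)$ whenever the two models produce the same frames, that is, whenever $F(c,s_1,s_2)=\hat F(\hat c,\hat s_1,\hat s_2)$.

### 5.1. Consequences of Invertibility

We use two properties of each model.

- **B1 (Recoverable Action).** For $m=1,2$, if $F_m(c,s)=F_m(c',s')$, then $c=c'$.
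- **B2 (Onto the Support).** The range of $F$ is the support, in $\mathcal X\times\mathcal X$, of the law of $(x_{t-1},x_{t+1})$.

B1 holds because $g$ is injective and, by A4, so are $f_{t-1}$ and $f_{t+1}$.

B2 is the surjective half of the invertibility of the joint generator, which is assumed in Theorem 3 of the supplement of [1]. That paper does not name the target set of this generator, and we take it to be the support. This reading asks for no more than its proof uses. We need B2 only to conclude that $F$ and $\hat F$ have the same range. The proof in [1] starts from that conclusion, when it passes from matched distributions to an invertible map $\hat f^{-1}\circ f$ between the input spaces.

The following lemma verifies both properties under the usual conventions. Appendix A covers other readings of the hypotheses.

**Lemma 1.** *If $F_1$ and $F_2$ are homeomorphisms from Euclidean spaces onto $\mathcal X$, and $(c,s_1,s_2)$ has full support, then B1 and B2 hold.*

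**Proof.** B1 is immediate. Let $\gamma_m$ be the action component of $F_m^{-1}$. The range of $F$ is $\{(y,z):\gamma_1(y)=\gamma_2(z)\}$. This set is closed and has probability one, so it contains the support. Conversely, an open set that meets the range has a nonempty open preimage under $F$, and so has positive probability. ∎

### 5.2. Identifiability of Latent Action Variables

**Theorem 1 (Block-wise Identifiability of the Action).** *Suppose the true and estimated models have the form (2), satisfy B1 and B2, and give $(x_{t-1},x_{t+1})$ the same law. Then the action is block-wise identifiable.*

**Proof.** By B2, the maps $F$ and $\hat F$ have the same range $K$. By B1, each pair $(y,z)\in K$ has a unique true action $c(y,z)$ and a unique estimated action $\hat c(y,z)$, and either frame alone determines both. Suppose $(y,z)$ and $(y',z')$ have the same true action $a$. Then $y=F_1(a,s_1)$ and $z'=F_2(a,s_2')$ for some $s_1,s_2'$, so the splice $(y,z')=F(a,s_1,s_2')$ lies in $K$. It shares a frame with each of the two pairs, hence

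$$\hat c(y,z)=\hat c(y,z')=\hat c(y',z').\tag{3}$$

Exchanging the models shows that equal estimated actions also imply equal true actions. Both $c$ and $\hat c$ map $K$ onto $\mathbb R^{n_c}$, so $h:\hat c(y,z)\mapsto c(y,z)$ is a well-defined bijection of $\mathbb R^{n_c}$. ∎

Every block contains two frames driven by its action. Applying Theorem 1 to each block therefore gives Theorem 1 of [1]. Assumptions A1–A3 and the Jacobian condition in A4 were not used.

### 5.3. Identifiability of Action and Visual Variables

**Corollary 1 (Joint Identifiability and Regularity).** *Under the hypotheses of Theorem 1:*

*(a) $(v_t,c_t)$ is an invertible function of $(\hat v_t,\hat c_t)$.*

*(b) If $F$ and $\hat F$ are injective and $H=\hat F^{-1}\circ F$ is a homeomorphism or a diffeomorphism, then so is $h$.*

**Proof.** (a) Since $g(v_t)=x_t=\hat g(\hat v_t)$, we have $(v_t,c_t)=\big(g^{-1}(\hat g(\hat v_t)),\,h(\hat c_t)\big)$. Both components are bijections.

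(b) Fix any values of the private inputs. Then $h^{-1}$ is the action component of $H(\cdot,s_1,s_2)$, and $h$ is the action component of $H^{-1}(\cdot,\hat s_1,\hat s_2)$. ∎

Part (a) is the conclusion for which [1] uses spectral theory.

## 6. Summary

The identifiability of latent actions in [1] reduces to the two equalities in (3). Each frame determines the action, and frames with a common action can be spliced. Any two such models with the same possible pairs of frames therefore group those pairs into actions in the same way.

# Supplementary Material

Nothing below is used in the proof of Theorem 1.

## A. Proofs under Other Readings of the Hypotheses

In this appendix the input spaces are Euclidean.

### A.1. Invertibility of the Joint Generator Only

Theorem 3 of [1] states invertibility only for the joint generator, although its proof also uses invertibility of the two components. The weaker hypothesis suffices. As in that proof, we take the map between the input spaces to be continuous.

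**Proposition 1.** *Let $F$ and $\hat F$ be injective with the same domain and range, and let $H=\hat F^{-1}\circ F$ be continuous. Suppose each $F_m$ and $\hat F_m$ is $C^1$, with a Jacobian of full column rank almost everywhere. Then the action is block-wise identifiable.*

**Proof.** By invariance of domain, a continuous injection $\mathbb R^n\to\mathbb R^n$ is open, so $H$ is a homeomorphism. Let $H_1$ be its $(\hat c,\hat s_1)$ component. Then

$$\hat F_1\big(H_1(c,s_1,s_2)\big)=F_1(c,s_1).$$

Take $u=(c,s_1,s_2)$ such that the Jacobian of $\hat F_1$ has full column rank at $H_1(u)$. Such $u$ are dense, because $H$ is a homeomorphism. The map $\hat F_1$ is injective near $H_1(u)$, so this point is isolated in its fibre. The connected set $H_1(\{(c,s_1)\}\times S_2)$ lies in that fibre and contains $H_1(u)$, so it is a single point.

By density and continuity, $H_1$ never depends on $s_2$, and hence neither does $\hat c$. In the same way, $\hat c$ does not depend on $s_1$. This gives (3), and the proof ends as in Theorem 1. ∎

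### A.2. Positive Densities in Place of B2

The almost-sure form of the argument is an instance of measurable separability [11].

**Proposition 2.** *Suppose that in each model the maps $F_m$ are Borel, there are Borel maps $\gamma_m$ on $\mathcal X$ with $\gamma_m(F_m(c,s))=c$, and the inputs have an almost everywhere positive joint density. If the laws of the two frames match, then $c=h(\hat c)$ almost surely for a bijection $h$ of $\mathbb R^{n_c}$.*

Such $\gamma_m$ exist whenever $F_m$ is continuous and injective, since $F_m$ then sends closed sets to $\sigma$-compact sets.

**Proof.** The identity $\gamma_1(y)=\gamma_2(z)$ holds almost surely under the common law. Hence

$$\gamma_1(\hat F_1(a,s))=\gamma_2(\hat F_2(a,s'))$$

for Lebesgue-almost every $(a,s,s')$. By Fubini's theorem we can fix $s'$ so that this holds for almost every $(a,s)$. Calling the right side $h(a)$ gives $c=h(\hat c)$ almost surely. By symmetry, $\hat c=k(c)$ almost surely for a Borel map $k$.

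Thus $h$ is a bijection between the co-null Borel sets $A=\{a:k(h(a))=a\}$ and $B=\{b:h(k(b))=b\}$. Choose a null set $N\subset A$ with the cardinality of the continuum. Redefine $h$ on the null set $N\cup A^{\mathsf c}$ as any bijection onto $h(N)\cup B^{\mathsf c}$. ∎

### A.3. Inputs That Do Not Fill a Product

Suppose B1 holds and the inputs range over open sets $U$ and $\hat U$ with $F(U)=\hat F(\hat U)$. Splicing inside a small product neighbourhood shows that $\hat c$ is locally constant on each slice of $U$ with $c$ fixed. This is the information carried by the vanishing derivatives in [1]. If the slices are connected in both models, then $c$ and $\hat c$ have the same level sets, and $h$ is a bijection between the sets of attained actions.

## B. Discussion of the Identification Results

### B.1. Recoverable Action

Two hypotheses of [1] cannot be taken to the letter. With noise-free mixing, $(x_t,v_t)$ has no joint Lebesgue density, contrary to A1. Also, no continuous map $(c_t,v_{t-1},\epsilon_t)\mapsto v_t$ is injective when $v_{t-1}$ and $v_t$ have equal dimension, contrary to A4.

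Our proof does not exploit either conflict. B1 keeps only the part of A4 that concerns the action, and B1 and B2 hold together in processes of the form (1).

**Example 1 (Dependent Frames).** Let $g$ be a homeomorphism onto $\mathcal X$, let $c_t$ have a positive density, and set

$$v_t=(c_t,w_t),\qquad w_t=\tfrac12 w_{t-1}+c_{t,1}+\epsilon_t,$$

with standard Gaussian noise. B1 is clear. The range of $F$ is the closed set of all pairs $(g(c,w),g(c,w'))$. It equals the support because $(c_t,w_{t-1},w_{t+1})$ has a positive density, so B2 holds. Within a block,

$$w_{t+1}=\tfrac14w_{t-1}+\tfrac32c_{t,1}+\tfrac12\epsilon_t+\epsilon_{t+1},$$

so the two frames are dependent given $c_t$.

### B.2. Onto the Support

Some condition on the support is necessary, even for smooth maps. The obstruction is the familiar one of a disconnected support [11, 12].

**Example 2 (Two Persistent Regimes).** Let the actions of different blocks be independent standard Gaussians in $\mathbb R^2$. Let $\sigma$ be an independent fair sign, and let the noise have a smooth density supported in $[-1,1]$. Choose a smooth function $\chi$ with $\chi(w)=\operatorname{sign}(w)$ for $|w|\ge1$. Set

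$$v_t=(c_t,w_t),\qquad w_0=3\sigma+\epsilon_0,\qquad w_t=3\chi(w_{t-1})+\epsilon_t.$$

Then $\sigma w_t\in[2,4]$ for all $t$.

Give both models these latent dynamics. Let $g$ be the identity, and let $\hat g(a,w)=(R_wa,w)$, where $R_w$ is the rotation through $\pi(1-\chi(w))/2$. The estimated model produces the video $(\sigma\hat c_t,w_t)_t$. By Gaussian symmetry this has the same law as the true video. On a common video, however, $c_t=\sigma\hat c_t$, which is not a function of $\hat c_t$.

Both models satisfy B1. If $w_{t-1}$ and $w_{t+1}$ are taken as the private inputs, then all four maps $F_m,\hat F_m$ are diffeomorphisms of $\mathbb R^3$, and the inputs have a smooth bounded density. B2 fails because a splice of frames from opposite regimes lies outside the support.
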